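# Memory in risk-averse Markov decision processes: a dichotomy for convex criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much memory is needed to minimize a convex risk criterion in finite Markov decision models. The criteria are defined on scenario trees and are unaffected by reordering branches, splitting branches, and inserting deterministic steps. Time consistency is not assumed. We prove that only two cases occur. Either deterministic Markov policies are optimal in every finite horizon model, or, for one fixed horizon and every $k$, there is a model with costs of size $O(k^6)$ in which every randomized policy with $k$ memory states loses at least a constant times $k^{-10}$. For discounted problems we prove that a number of memory states independent of the model suffices if and only if the criterion is a coherent Markov risk measure. Examples show that the dichotomy fails without convexity or without invariance under reordering.

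**Keywords** Markov risk measures · Dynamic risk measures · Finite-memory policies · Randomized policies · Dynamic programming

**Mathematics Subject Classification** Primary 90C40 · 90C39 · 91G70; Secondary 49J52

## 1 Introduction

Ruszczyński [14] introduced Markov risk measures and proved that they admit optimal Markov policies, which are stationary in the discounted case. His construction has two steps. Time consistency gives a nested formula, and the one-step measures are then required not to depend on the past. An axiomatic treatment along these lines is given in [5].

Other criteria may require memory. For the Average Value at Risk of the total cost one keeps track of the accumulated cost [3], and min–max models with non-rectangular ambiguity may have only history-dependent optimal policies [15]. On the other hand, the Entropic Value at Risk [1] is not time-consistent, yet it admits optimal Markov policies, because it is an infimum of shifted entropic measures [8].

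Several converse results are known. The entropic measures are essentially the only law invariant time-consistent ones [9], and a counterpart for dynamic programming is proved in [11]. Compatibility with dynamic programming forces rectangularity in min–max models [7]; see also [4] for risk measures applied to an uncertain kernel. These results start from a recursive equation. They do not tell us what can be achieved by a policy that has a few bits of memory and may toss coins.

One might expect a hierarchy, in which each additional memory state makes further criteria solvable. We show that for convex criteria with the invariance properties of Sect. 3 there is no such hierarchy. If a bounded memory suffices for each horizon, then neither memory nor randomization is needed. If memory is needed at all, then even approximate optimality requires a number of states growing as a power of the inverse accuracy. In discounted problems, bounded memory singles out exactly the measures of [14] with law invariant risk transition mappings.

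Sections 2 and 3 describe the models and the criteria. The main theorem is stated in Sect. 4 and proved in Sects. 5–7. In Sect. 5 we show that a criterion which is not Markov has a continuum of conflicting conditional preferences. In Sect. 6 we differentiate the criterion with respect to probabilities, in the spirit of Machina's local utility analysis [10], and show that small memory forces the derivatives to be close to Markov risk measures. In Sect. 7 we turn this local information into a global representation. Section 8 treats the discounted problem, and Sect. 9 applies the results to two familiar families of criteria.

## 2 Controlled Markov models with memory

Fix a nonempty set $\Lambda$ of *labels*. A label records whatever the attitude to risk may depend on, such as the date or some features of the state.

A *scenario tree*, or simply a *tree*, is a finite rooted tree with the following data. Every internal node has a label and positive probabilities on its branches, which sum to one. Every leaf carries a real number, interpreted as total cost. A real number is a tree of height zero. The set of all trees is denoted by $\mathscr T$.

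The *shape* of a tree is what remains when the leaf values are erased. Trees of one shape form a Euclidean space, ordered leafwise. We write $\|A\|$ for the largest absolute leaf value and $\mathbb E(A)$ for the expected leaf value.

A *context* $C$ is a tree with one marked leaf. If this leaf has value $a$, then $C[A]$ is obtained by replacing it with $A+a$. For a tree with $n$ marked leaves we define $C[A_1,\dots,A_n]$ in the same way. Attaching $B$ in this manner to every leaf of $A$ gives the *concatenation* $A*B$.

A *model* has finitely many states $x$, each with a label, and a fixed initial state. Different states may share a label. A nonterminal state has a finite control set $U(x)$, costs $c(x,u)$, and transition probabilities $Q(\cdot\mid x,u)$. A terminal state has a cost $c(x)$. All our models are *terminating*: no state can be visited twice. A model has *$T$ stages* if its states are divided into layers $1,\dots,T+1$, the initial state is in the first layer, every transition leads to the next layer, and the terminal states form the last layer. With a discount factor $\alpha$, the cost incurred at time $t$ is multiplied by $\alpha^{t-1}$. Unless discounting is mentioned, $\alpha=1$.

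A policy may use the whole history and may make random draws with finitely many outcomes. A *policy with $k$ memory states* maintains a variable $m_t\in\{1,\dots,k\}$. It draws $u_t$ from a distribution $\pi(\cdot\mid x_t,m_t)$, and it draws $m_{t+1}$ from a distribution depending on $(x_t,m_t,u_t,x_{t+1})$. A *deterministic Markov policy* is a function of the current state. In a model with $T$ stages the state determines the date, so no memory is spent on counting time.

Every policy $\Pi$ generates a tree $Z^\Pi$. Its internal nodes are the transitions and the draws, labeled by the current state, and its leaves carry the total cost. Given $R:\mathscr T\to\mathbb R$, we denote by $v^*$ the minimum of $R(Z^\Pi)$ over all deterministic history-dependent policies.

## 3 Risk criteria

We call two trees *equivalent*, $A\simeq B$, if one is obtained from the other by a sequence of the following operations and their inverses, performed anywhere in the tree:

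- reordering the branches of a node;
- splitting a branch into two branches with the same total probability, each carrying a copy of the original subtree;
- inserting a node with an arbitrary label and a single branch.

These operations change neither the distribution of the cost nor the order in which information about it is revealed.

**Definition 1** A function $R:\mathscr T\to\mathbb R$ is a *criterion* if it satisfies the following conditions:

- **A1.** $R$ is convex on every shape;
- **A2.** If $A\le B$, then $R(A)\le R(B)$;
- **A3.** $R(0)=0$, and $R(A+a)=R(A)+a$ for all $a\in\mathbb R$;
- **A4.** If $A\simeq B$, then $R(A)=R(B)$.

It is *coherent* [2] if, in addition, $R(\theta A)=\theta R(A)$ for all $\theta\ge0$.

**Definition 2** A criterion $\rho$ is a *Markov risk measure* if

$$\rho(C[A])=\rho(C[\rho(A)])\quad\text{for all contexts }C\text{ and all trees }A.\tag{1}$$

Condition (1) says that $\rho$ is computed by backward recursion. The risk transition mapping used at a node with label $\ell$ is the restriction of $\rho$ to trees of height one with this label. In the coherent case we obtain the measures of [14, Sect. 4] with law invariant risk transition mappings. They include the mean–semideviation and Average Value at Risk models with state-dependent parameters. Every Markov risk measure satisfies

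$$\rho(A*B)=\rho(A)+\rho(B).\tag{2}$$

The class of criteria is much larger. It contains all normalized law invariant convex risk measures of the total cost, and it is closed under weighted averages and suprema.

By (A2) and (A3), a criterion is 1-Lipschitz on every shape with respect to $\|\cdot\|$. Together with (A4) this gives $|R(A)|\le\|A\|$. We equip the set $\mathscr C$ of all criteria with the topology of pointwise convergence. It is compact by Tychonoff's theorem, and convergence is uniform on compact subsets of every shape. Consequently, the Markov risk measures form a compact subset of $\mathscr C$.

Let $\kappa_R^\ell(s)$ be the value of $R$ at the tree of height one with label $\ell$ and two equally likely leaves $\pm s$. The function $\kappa^\ell_R$ is even and convex, and $0\le\kappa^\ell_R(s)\le|s|$. The next lemma adapts to trees the familiar fact that conditioning reduces law invariant convex risk [6].

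**Lemma 1** *Let $R$ be a criterion.*

(i) *Suppose some branches of a node have probabilities $p_i$ and carry subtrees $A_i$ of one shape. Replacing them by a single branch with probability $\sum p_i$ and subtree $\sum p_iA_i/\sum p_i$ does not increase $R$.*

(ii) *$R\ge\mathbb E$.*

(iii) *If $X$ has height one, label $\ell$, and mean zero, then $\kappa^\ell_R(\tfrac12\mathbb E|X|)\le R(X)\le\kappa_R^\ell(\|X\|)$.*

*Proof* (i) It is enough to consider two branches. If $p_1/p_2$ is rational, we split them into branches of equal probability. The cyclic permutations of these branches give equivalent trees of one shape. Their average is equivalent to the required tree, and (A1) applies.

If $p_1/p_2$ is irrational, we write $(p_1,p_2)$ as the sum of two positive vectors whose coordinate ratios are rational and arbitrarily close to $p_1/p_2$. We apply the rational case to each part. The two resulting subtrees are arbitrarily close to the required one, and the Lipschitz property completes the argument.

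We call the operation in (i) *pooling*. Pooling at all nodes, from the leaves to the root, proves (ii).

(iii) Every value of $X$ is a convex combination of $\pm\|X\|$. Hence $X$ is obtained from the tree with equally likely leaves $\pm\|X\|$ by splitting and pooling, which gives the upper bound. For the lower bound, we split $X$ at a median into two halves of equal probability and pool each half. We obtain leaves $\pm s$. If the median is nonnegative, then $s\ge\mathbb E(X\mid X\ge0)\ge\frac12\mathbb E|X|$. The other case is symmetric. □

The following sufficient condition combines the dynamic programming argument of [14, Theorem 2] with the interchange of infima used in [8].

**Proposition 1** *Suppose*

$$R=\inf_{i\in I}\,(\rho_i+\beta_i),\tag{3}$$

*where the $\rho_i$ are Markov risk measures and $\beta_i\in\mathbb R$. Then in every model some deterministic Markov policy minimizes $R(Z^\Pi)$ over all policies.*

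*Proof* Consider first one Markov risk measure, with risk transition mapping $\sigma$. Let $v(x)=c(x)$ at terminal states, and elsewhere

$$v(x)=\min_{u\in U(x)}\{c(x,u)+\sigma(v,x,Q(x,u))\}.\tag{4}$$

Take any policy and any history ending at $x$ with accumulated cost $a$. By backward induction, the subtree following this history has risk at least $a+v(x)$. At the random draws of the policy this follows from (A2). A Markov policy attaining the minima in (4) gives equality. Finally, the infimum in (3) commutes with minimization over policies, and there are only finitely many deterministic Markov policies. □

## 4 Finite horizon problem

We now state the main result. Its proof is completed in Sect. 7.

**Theorem 1** *For every criterion $R$, exactly one of the following statements is true.*

(I) *In every finite horizon model, some deterministic Markov policy is optimal among all policies.*

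(II) *There are $T\ge1$ and $\Gamma>0$ with the following property. For every $k\ge1$ there is a model with $T$ stages, with only one state at which a choice is made, and with all costs bounded in absolute value by $\Gamma k^6$, in which every policy $\Pi$ with $k$ memory states satisfies*

$$R(Z^\Pi)\ge v^*+\frac1{\Gamma k^{10}}.$$

*In case* (I), *$R$ has the form* (3), *and the infimum is attained at every tree.*

In particular, if for every horizon some number of memory states attains $v^*$ in all models with this horizon, then (I) holds. For a coherent criterion in case (II) we may rescale the costs to $[-1,1]$. Guaranteeing a loss below $\varepsilon$ in all such models with $T$ stages then requires more than $(\Gamma^2\varepsilon)^{-1/16}$ memory states. We have not tried to optimize the exponents.

The content of the theorem is that nothing lies between (I) and (II). Representation (3) is the route by which we reach (I). It is analogous to the description of positional objectives in deterministic games by monotone universal graphs [13].

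The next two examples show that intermediate behavior does occur when the assumptions are weakened.

*Example 1* A decision maker evaluates costs by the worst case, but may at any time pay 10 to exchange the remaining cost for its expected value. Thus $R(a)=a$ for a leaf, and $R(A)=\min\{\max_iR(A_i),\,10+\mathbb E(A)\}$ for a tree with immediate subtrees $A_i$. Conditions (A2)–(A4) hold. By backward induction, $v^*$ is always attained with two memory states, which record whether the exchange has been made.

Consider a model with two equally likely initial branches. On the first, a cost of $-9\pm100$ is incurred, with equal probabilities. On the second there is no cost. Both lead to a state where we choose between the cost 0 and a fair lottery with costs $1$ and $-3$. Choosing the lottery only after the first branch gives $R=0$, while both deterministic Markov policies give $R=1$. Hence convexity cannot be omitted.

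*Example 2* Order the states, and let $R(A)$ be the average of the leftmost and the rightmost leaf of $A$. All conditions hold, except invariance under reordering. Three memory states always attain $v^*$. They record whether the two extreme paths have separated and, if so, which one is being followed. Suppose the two paths separate and then meet at a state where we choose between the ordered pairs of costs $(0,1)$ and $(1,0)$. Then $v^*=0$, while deterministic Markov policies give $\frac12$.

All our lower bounds use one type of model.

**Lemma 2** *Let $W$ be a tree with $n$ marked leaves, and let $X_1,\dots,X_n$ have a common shape $S$ of positive height. For every $T>\operatorname{height}(W)+\operatorname{height}(S)$ there is a model with $T$ stages, with one state at which a choice is made, and with nonzero costs taken from the leaf values of $W,X_1,\dots,X_n$, such that:*

(i) *$v^*\le R(W[X_1,\dots,X_n])$;*

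(ii) *for every policy $\Pi$ with $k$ memory states there is a stochastic $n\times n$ matrix $\lambda$ with $\sum_h\lambda_{hh}\le k$ and*

$$R(Z^\Pi)\ge R(W[\bar X_1,\dots,\bar X_n]),\qquad \bar X_h=\sum_j\lambda_{hj}X_j .$$

*For every $\alpha\in(0,1)$ there is also a terminating discounted model satisfying* (i) *and* (ii) *with $\alpha^hX_h$ and $\alpha^h\bar X_h$ attached at the $h$th marked leaf.*

*Proof* Every node of $W$ becomes a state. From the $h$th marked leaf we move to a common state $z$, paying the value of that leaf. The state $z$ plays the role of the root of $S$ and has $n$ controls. Control $j$ leads into a separate copy of the rest of $S$, with terminal costs given by $X_j$. Deterministic steps of cost zero are inserted to obtain $T$ stages. The policy that uses control $h$ after the $h$th marked leaf proves (i).

For (ii), we remove the random draws from $Z^\Pi$ by pooling, starting with the deepest ones. This is possible because all controls at $z$ lead to one shape. The result is equivalent to $W[\bar X_1,\dots,\bar X_n]$ with $\lambda_{hj}=\sum_mw_{hm}\pi(j\mid z,m)$. Here $w_{hm}$ is the probability of memory state $m$ at $z$, given that the $h$th marked leaf was visited. Therefore

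$$\sum_h\lambda_{hh}\le\sum_{m=1}^k\sum_h\pi(h\mid z,m)=k .$$

In the discounted case we insert deterministic steps so that $z$ is reached through the $h$th marked leaf at time $t_0+h$. States outside $z$ and the copies of $S$ have unique arrival times, and we divide their costs by the corresponding discount factors. The cost at a leaf of depth $i$ in a copy of $S$ is divided by $\alpha^{t_0+i-1}$. The rest of the argument is unchanged. □

## 5 Conditional preferences of a non-Markov criterion

If (1) fails, two contexts disagree about the best choice from some disc of trees. Convexity makes the best choice depend continuously on the context, so this one disagreement produces arbitrarily many.

**Lemma 3** *Let $N$ be a criterion which is not Markov. Then there exist an open neighborhood $\mathscr U$ of $N$ in $\mathscr C$, a constant $\gamma>0$, a piecewise linear path of contexts $C_t$, $t\in[0,1]$, and a two-dimensional disc $K$ of trees of one shape, with the following property. For every $N'\in\mathscr U$ and every $n\ge2$ there are $t_1,\dots,t_n\in[0,1]$ and $X_1,\dots,X_n\in K$ such that*

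$$N'\Big(C_{t_h}\Big[\sum_j\lambda_jX_j\Big]\Big)\ge N'(C_{t_h}[X_h])+\frac{\gamma(1-\lambda_h)}{n^2}\tag{5}$$

*for all $h$ and all probability vectors $\lambda$.*

*Proof* Choose $C$ and $A$ with $N(C[A])\ne N(C[N(A)])$. The tree $A$ is not constant. Let $P$ be the plane spanned by $A$ and the constant tree $\mathbf 1$ of the same shape, with Euclidean norm $|\cdot|$. We consider $N$ and $f(X)=N(C[X])$ as convex functions on $P$.

*Step 1: the disc.* There is a point $X_0$ at which both functions are differentiable and $\nabla f(X_0)$ is not a multiple of $\nabla N(X_0)$. To see this, consider the bi-Lipschitz parametrization

$$X(\theta,s)=\theta A+(s-N(\theta A))\mathbf 1 ,$$

for which $N(X(\theta,s))=s$. If no such point existed, the Lipschitz function $f(X(\theta,s))$ would have zero derivative in $\theta$ almost everywhere. It would then be independent of $\theta$, and we would get $f(A)=f(N(A)\mathbf 1)$, contrary to the choice of $A$.

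Let $K\subset P$ be the closed disc with center $X_0$ and radius $r$. We call a context $C'$ *regular* if

$$\min_{X\in K}N(C'[X])>\inf_{X\in P}N(C'[X]).$$

For a regular context all minimizers over $K$ lie on the boundary circle. As they form a convex set, the minimizer is unique. For the same reason $N$ has a unique minimizer $X^*$ over $K$.

Since $\nabla f(X_0)\neq0$, the context $C$ is regular for small $r$. The minimizer of $f$ is $X_0-r\nabla f(X_0)/|\nabla f(X_0)|+o(r)$, and a similar formula holds for $N$. We fix $r$ so small that $C$ is regular and its minimizer differs from $X^*$.

*Step 2: the path.* For a context $C'$, let $C'^{\,a}$ denote the context in which the marked leaf is increased by $a\ge0$. This operation preserves regularity, because it does not decrease the minimum over $K$ and does not change the infimum over $P$.

Let $C_*$ be obtained from $C$ by setting the marked leaf to zero and replacing every other leaf with $X^*$. If $p>0$ is the probability of the marked leaf, pooling gives

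$$N(C_*[X])\ge N(pX+(1-p)X^*),$$

with equality at $X=X^*$. Thus $X^*$ is the unique minimizer for $C_*$ over $K$.

The contexts $C_*^a$ with $a>0$ are regular. Otherwise, $X+a\mathbf 1$ would minimize $N(C_*[\cdot])$ over $P$ for some $X\in K$. By monotonicity, so would all points near $X$, contradicting uniqueness. As $a\downarrow0$, the minimizer for $C_*^a$ tends to $X^*$. We fix $a>0$ for which it differs from the minimizer for $C$.

Replacing the unmarked leaves of $C$ with constant trees, we may assume that $C$ and $C_*$ have the same shape. Let $C_t$ be the piecewise linear path through $C$, $C^b$, $C_*^b$, $C_*^a$, where $b>a$. Its first and last segments consist of regular contexts. On the middle segment the minimum over $K$ is at least $pb-O(1)$, by Lemma 1(ii). The infimum over $P$ is bounded above independently of $b$, as we see by taking $X=-b\mathbf 1$. Hence the whole path is regular for large $b$.

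*Step 3: uniform estimates.* By monotonicity, the infimum over $P$ is the limit of $N(C_t[-b'\mathbf 1])$ as $b'\to\infty$. By compactness of $[0,1]$ there are $b'$ and $\eta>0$ such that

$$N'(C_t[X])\ge N'(C_t[-b'\mathbf 1])+\eta,\qquad X\in K,\quad t\in[0,1],\tag{6}$$

for all $N'$ in a neighborhood $\mathscr U$ of $N$. For such $N'$, the minimizer $X'(t)$ of $N'(C_t[\cdot])$ over $K$ is unique, lies on the circle, and is continuous in $t$. Shrinking $\mathscr U$, we also have $|X'(1)-X'(0)|\ge\delta$ for a fixed $\delta>0$.

Choose $t_h$ so that $X_h=X'(t_h)$ is at distance $h\delta/n$ from $X'(0)$. These points are at least $\delta/n$ apart. By the optimality condition on a disc, the function $N'(C_{t_h}[\cdot])$ has at $X_h$ a subgradient $\mu(X_0-X_h)$ with $\mu\ge0$. The subgradient inequality and (6) give $\eta\le\mu r\,|X_h+b'\mathbf 1|$. Thus $\mu\ge\mu_0>0$, where $\mu_0$ does not depend on $N'$, $n$ or $h$.

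For points of the circle, $\langle X_0-X_h,X_j-X_h\rangle=\frac12|X_j-X_h|^2$. The subgradient inequality now yields (5) with $\gamma=\mu_0\delta^2/2$. □

## 6 Marginal criteria

Lemma 3 evaluates each context separately. In a model, however, all the contexts are parts of one tree, and they interact through $R$. We remove this interaction, to first order, by giving them small probabilities. Since $R$ need not be continuous in the probabilities, we first regularize it.

Let $\mathscr P$ be the set of finitely supported probability measures on $\mathscr T$, and let $\Delta(F)$ consist of those supported in a finite set $F$. We write $\langle q,a\rangle=\sum_Aq(A)a(A)$ and denote point masses by $\delta_A$. Fix a label $o$. For $q\in\mathscr P$ and $a:\operatorname{supp}q\to\mathbb R$, let $W(q,a)$ be the tree whose root has label $o$ and leads to $A+a(A)$ with probability $q(A)$. Define

$$G(q)=\inf_a\{R(W(q,a))-\langle q,a\rangle\}.\tag{7}$$

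This is the risk of a random tree when insurance against the initial draw can be bought at its expected cost. Clearly $G(\delta_A)=R(A)$.

Suppose a tree $W$ has root label $o$ and branches $(p_i,A_i+a_i)$, where the $A_i$ need not be distinct. Pooling shows that

$$G\Big(\sum_ip_i\delta_{A_i}\Big)\le R(W)-\sum_ip_ia_i .\tag{8}$$

**Lemma 4** *Suppose $\|A\|\le M$ for all $A\in F$, and let $q,q'\in\Delta(F)$.*

(i) *The infimum in* (7) *is attained at some $a$ with $\langle q,a\rangle=0$ and $\langle q,|a|\rangle\le M'$, where $M'$ depends only on $M$ and $R$.*

(ii) *$|G(q)-G(q')|\le M\|q-q'\|_1$.*

*Proof* (i) By (A3) we may require $\langle q,a\rangle=0$. Lemma 1(iii) gives

$$R(W(q,a))\ge\kappa^o_R(\tfrac12\langle q,|a|\rangle)-M,$$

whereas $R(W(q,0))\le M$. If $\kappa_R^o$ is not identically zero, it tends to infinity, and the assertion follows.

If $\kappa_R^o\equiv0$, then by Lemma 1(iii) $R$ vanishes on the line spanned by $W(q,a)-W(q,0)$. A finite convex function which is constant on a line is constant on each parallel line. Hence $a=0$ is optimal.

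(ii) Any two trees $A,B$ are equivalent to trees of one shape, namely that of $A*B$. Thus, for $A,B\in F$, replacing a subtree $B+a$ with $A+a-2M$ does not increase $R$. By (8), moving mass $\tau$ from $B$ to $A$ increases $G$ by at most $2M\tau$. □

A function $g:\operatorname{supp}q\to\mathbb R$ is a *subgradient* of $G$ at $q$ if

$$G(q+\tau d)\ge G(q)+\tau\langle d,g\rangle-o(\tau),\qquad\tau\downarrow0,\tag{9}$$

for every signed measure $d$ on $\operatorname{supp}q$ with total mass zero. A criterion whose restriction to $\operatorname{supp}q$ is a subgradient is called a *marginal criterion* at $q$.

**Lemma 5** *Every subgradient is, up to an additive constant, the restriction of a marginal criterion.*

*Proof* For $\nu\in\mathscr P$ and $s\in\mathbb R$, write $A\sqsubseteq(\nu,s)$ if

$$G(q'+\tau(\delta_A-\nu))\le G(q')+\tau s\quad\text{whenever }q'\in\mathscr P,\ \tau>0,\ q'\ge\tau\nu .$$

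This relation has three properties.

(a) If $A'\le B'+s$ for some $A'\simeq A$ and $B'\simeq B$, then $A\sqsubseteq(\delta_B,s)$.

(b) If $A=\sum\lambda_iB_i$ is a convex combination within one shape, then $A\sqsubseteq(\sum\lambda_i\delta_{B_i},0)$.

(c) If $A\sqsubseteq(\sum\lambda_i\delta_{B_i},s)$ and $B_i\sqsubseteq(\nu_i,s_i)$, then $A\sqsubseteq(\sum\lambda_i\nu_i,\,s+\sum\lambda_is_i)$.

For (a) and (b), we split off the relevant branches of $W(q',a)$, apply monotonicity or pooling, and use (8). For (c), we make the replacements one after another.

Let $g$ be a subgradient at $q$, let $F=\operatorname{supp}q$, and put

$$\tilde N(A)=\inf\{\langle\nu,g\rangle+s:\ \nu\in\Delta(F),\ A\sqsubseteq(\nu,s)\}.$$

For $A\in F$, inequality (9) with $d=\delta_A-\nu$ gives $\tilde N(A)\ge g(A)$, and the pair $(\delta_A,0)$ gives equality. By (a) and (c), the hypothesis of (a) implies $\tilde N(A)\le\tilde N(B)+s$. Thus $\tilde N$ is finite, monotone, equivariant under translations, and satisfies (A4). By (b) and (c) it is convex. The required criterion is $\tilde N-\tilde N(0)$. □

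The next lemma is the only step in the proof of Theorem 1 that uses an assumption about memory.

**Lemma 6** *Suppose* (II) *is false. Let $F_0$ be a finite set of trees, $D\subset\Delta(F_0)$ a polytope, $\psi$ an affine function, and $q^*$ a minimizer of $G-\psi$ over $D$. Then for every $\varepsilon>0$ there exist $q\in\mathscr P$ with $\operatorname{supp}q\supset F_0$, a marginal criterion $N$ at $q$, and a Markov risk measure $\rho$, such that:*

(i) *$|N-\rho|\le\varepsilon$ on $F_0$;*

(ii) *$|G(q)-G(q^*)|\le\varepsilon$ and $|\langle q-q^*,N\rangle|\le\varepsilon$;*

(iii) *$\langle p'-q^*,N\rangle\ge\psi(p')-\psi(q^*)-\varepsilon$ for all $p'\in D$.*

*Proof* *Step 1: a finite set of test trees.* Let $\mathscr C_1$ be the set of criteria whose maximum distance on $F_0$ from every Markov risk measure is at least $\varepsilon$. This set is compact, so it is covered by finitely many of the neighborhoods in Lemma 3. Let $\gamma\in(0,1]$ be a constant valid for all of them. Let $\mathscr X$ be the union of the corresponding families $\{C_t[X]:t\in[0,1],X\in K\}$, and let $M\ge1$ bound $\|\cdot\|$ on $F_0\cup\mathscr X$.

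For $k\ge1$ put $n=2k$ and $\eta=\gamma/(16n^2)$. Let $F$ consist of $F_0$ and an $\eta$-net, with respect to $\|\cdot\|$, of each family. Every family is a Lipschitz image of a compact three-dimensional set, so we can arrange that $|F|=O(k^6)$. All implied constants in this proof are independent of $k$.

*Step 2: penalization.* Let $w$ be the uniform distribution on $F$. For $\omega\in(0,1)$ put $p_\omega=(1-\omega)p+\omega w$ and $b=2M|F|/\omega$. Using the standard device of doubling the variables, let $(q,p)$ minimize

$$G(q)-\psi(p)+\|p-q^*\|_2^2+b\|q-p_\omega\|_2^2\tag{10}$$

over $\Delta(F)\times D$. With $g=2b(p_\omega-q)$, minimality in $q$ reads

$$G(q')\ge G(q)+\langle q'-q,g\rangle-b\|q'-q\|_2^2,\qquad q'\in\Delta(F).\tag{11}$$

The coordinates of $g$ sum to zero, so $g(B)\le0$ for some $B$. Then $q(B)\ge p_\omega(B)>0$. Moving a small mass from $B$ to any $A\in F$, we obtain from (11) and Lemma 4(ii) that $g(A)\le g(B)+2M\le2M$. Consequently,

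$$q(A)\ge p_\omega(A)-\frac{\omega}{2|F|}\ge\frac{\omega}{2|F|}=\frac Mb,\qquad\|q-p\|_1\le3\omega .\tag{12}$$

Thus $\operatorname{supp}q=F$, and $g$ is a subgradient at $q$. Let $N$ be the marginal criterion given by Lemma 5.

We compare the value of (10) with its value at $(q^*_\omega,q^*)$. By (12), Lemma 4(ii), and the minimality of $q^*$, we get $\|p-q^*\|_2^2\le5M\omega$. Minimality in $p$ gives

$$(1-\omega)\langle p'-p,N\rangle+2\langle p-q^*,p'-p\rangle\ge\psi(p')-\psi(p),\qquad p'\in D .$$

The measures $p,p',q^*$ are supported in $F_0$, and $|N|\le M$ on $F$. We can therefore fix $\omega$, independently of $k$, so that (ii) and (iii) hold. Then $b=O(k^6)$.

It remains to show that $N\notin\mathscr C_1$ for some $k$. We assume that $N\in\mathscr C_1$ for every $k$ and derive (II).

*Step 3: the model.* Lemma 3 provides contexts $C_{t_h}$ and trees $X_h$, $h=1,\dots,n$, which satisfy (5) for $N$. Choose $B_h\in F$ within $\eta$ of $C_{t_h}[X_h]$. Let $a$ be the minimizer in Lemma 4(i). By (12), $\max|a|=O(k^6)$.

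Put $\tau=\gamma/(32bn^3)$, so that $n\tau<M/b$. For each $h$, we split off from the branch $B_h+a(B_h)$ of $W(q,a)$ a branch of probability $\tau$, and replace its subtree with $C_{t_h}[X_h]+a(B_h)-\eta$. We obtain a tree of the form $W[X_1,\dots,X_n]$, whose risk is at most $G(q)$.

Consider the corresponding model of Lemma 2. Its number of stages can be chosen independently of $k$, its costs are $O(k^6)$, and $v^*\le G(q)$.

Let $\Pi$ have $k$ memory states, and let $\lambda$ and $\bar X_h$ be as in Lemma 2(ii). Choose $B_h'\in F$ within $\eta$ of $C_{t_h}[\bar X_h]$, and put $d=\sum_h(\delta_{B_h'}-\delta_{B_h})$. In $W[\bar X_1,\dots,\bar X_n]$ we replace the subtree on the $h$th new branch with the smaller tree $B_h'+a(B_h)-2\eta$. Inequality (8) yields

$$G(q+\tau d)\le R(Z^\Pi)+2\eta n\tau .$$

By (5) and the bound on the trace of $\lambda$,

$$\langle d,N\rangle\ge\frac{\gamma(n-k)}{n^2}-2\eta n=\frac\gamma{2n}-2\eta n .$$

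Moreover, $\|d\|_2\le2n$. Substituting these estimates into (11), we conclude that

$$R(Z^\Pi)-v^*\ge\tau\Big(\frac{\gamma}{2n}-4\eta n\Big)-4bn^2\tau^2=\frac{\gamma^2}{256\,bn^4}.$$

As $bn^4=O(k^{10})$, statement (II) holds, a contradiction. □

Letting $\varepsilon\downarrow0$ and using the compactness of the set of Markov risk measures, we obtain a multiplier rule.

**Corollary 1** *Suppose* (II) *is false. If $q^*$ minimizes $G-\psi$ over a polytope $D\subset\mathscr P$, where $\psi$ is affine, then there is a Markov risk measure $\rho$ with*

$$\langle p-q^*,\rho\rangle\ge\psi(p)-\psi(q^*),\qquad p\in D .$$

## 7 From local to global: concavity

The multiplier rule is a first order condition. Nevertheless, it determines the sign of the curvature of $G$. The reason is that concatenation allows us to multiply the stakes by $L$ and divide their probability by $L$. The risk premium of a Markov risk measure then develops a kink, which is incompatible with any failure of concavity.

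**Lemma 7** *If* (II) *is false, then $G$ is concave on $\mathscr P$.*

*Proof* Suppose not. By continuity, there are a finite set $F$ and measures $q^0,q^1\in\Delta(F)$ with rational weights such that

$$G(q^{1/2})<\tfrac12\big(G(q^0)+G(q^1)\big),$$

where $d=q^1-q^0$ and $q^s=q^0+sd$. Let $M\ge1$ and $H\ge1$ bound the norms and the heights of the trees in $F$. Let $\Lambda_0$ be a nonempty finite set containing their labels.

Near the slope $G(q^1)-G(q^0)$ we can choose a nondegenerate compact interval $J\subset[-3M,3M]$ and a number $\zeta\in(0,1]$ such that, for all $\xi\in J$,

$$G(q^{1/2})-\tfrac12\xi\le\min\{G(q^0),\,G(q^1)-\xi\}-\zeta,\qquad|\xi-\langle d,\mathbb E\rangle|\ge\zeta .\tag{13}$$

*Step 1: slopes in $J$ imply risk aversion.* Let $\rho$ be a Markov risk measure with $\langle d,\rho\rangle\in J$. Since $\rho\ge\mathbb E$, the second inequality in (13) implies that $\rho(A)-\mathbb E(A)\ge\zeta$ for some $A\in F$. Applying Lemma 1(iii) at every node of $A$, we also get $\rho(A)-\mathbb E(A)\le H\max_{\ell\in\Lambda_0}\kappa_\rho^\ell(2M)$. By convexity,

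$$\max_{\ell\in\Lambda_0}\kappa^\ell_\rho(y)\ge\frac{\zeta y}{2MH},\qquad y\ge2M .\tag{14}$$

*Step 2: a perturbation.* Let $\xi_0\in J$, and let $L$ be a common multiple of the denominators of $q^0$ and $q^1$. Both will be chosen later. For $i=0,1$, let $A_i$ be a concatenation of $Lq^i(A)$ copies of each $A\in F$. By (2), $\rho(A_i)=L\langle q^i,\rho\rangle$ for every Markov risk measure $\rho$.

Let $W_\ell$ have root label $\ell$ and two equally likely subtrees $A_1-L\xi_0/2$ and $A_0+L\xi_0/2$. Inserting deterministic steps, we may assume that $W_\ell\notin F$. Define

$$e=\Big(1-\frac1L\Big)\delta_0+\frac1{L|\Lambda_0|}\sum_{\ell\in\Lambda_0}\delta_{W_\ell}-q^{1/2}.$$

The measures $d$ and $e$ are linearly independent. For every Markov risk measure $\rho$,

$$\langle e,\rho\rangle=\frac1{L|\Lambda_0|}\sum_{\ell\in\Lambda_0}\kappa^\ell_\rho\Big(\frac L2\big(\langle d,\rho\rangle-\xi_0\big)\Big)\in[0,3M].\tag{15}$$

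Put $\tau=\zeta/(20M)$ and consider the rectangle of probability measures

$$q(s,t)=(1-\tau)q^s+\tau q^{1/2}+te,\qquad s\in[0,1],\quad t\in[0,\tau].$$

Fix $s$ and $t_1$, and minimize $G(q(s,t))-\mu t$ over $t\in[0,t_1]$. By Corollary 1 and (15), the minimizer is $0$ if $\mu<0$, and it is $t_1$ if $\mu>3M$. Therefore

$$0\le G(q(s,t))-G(q(s,0))\le3Mt .$$

Define

$$\Phi_\xi(s,t)=G(q(s,t))-\xi(1-\tau)s,\qquad V(\xi,t)=\min_{0\le s\le1}\Phi_\xi(s,t).$$

For $\xi\in J$, the last estimate and Lemma 4(ii) show that $\Phi_\xi(s,t)$ differs from $G(q^s)-\xi s$ by at most $8M\tau<\zeta/2$. By (13), the minimum over $s$ is never attained at $s=0$ or $s=1$.

The function $V(\cdot,t)$ is concave, and $V(\cdot,0)$ depends on neither $\xi_0$ nor $L$. We choose $\xi_0$ in the interior of $J$ so that $V(\cdot,0)$ is differentiable at $\xi_0$.

*Step 3: the contradiction.* Take $\varepsilon>0$ with $\xi_0\pm\varepsilon\in J$, and choose $L\ge4M/\varepsilon$. For $\xi\in J$ and $\mu\in\mathbb R$, let $(s^*,t^*)$ minimize $\Phi_\xi(s,t)-\mu t$ over the rectangle. Since $0<s^*<1$, Corollary 1 provides a Markov risk measure $\rho$ with

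$$\langle d,\rho\rangle=\xi,\qquad(t-t^*)\big(\langle e,\rho\rangle-\mu\big)\ge0,\quad t\in[0,\tau].$$

If $\xi=\xi_0$ and $\mu>0$, then $\langle e,\rho\rangle=0$ by (15), and so $t^*=\tau$. Letting $\mu\downarrow0$ we get

$$V(\xi_0,\tau)\le V(\xi_0,0).$$

If $\xi=\xi_0\pm\varepsilon$, then (14) and (15) give $\langle e,\rho\rangle\ge2c_0\varepsilon$, where $c_0=\zeta/(8MH|\Lambda_0|)$. With $\mu=c_0\varepsilon$ we obtain $t^*=0$, and hence

$$V(\xi_0\pm\varepsilon,\tau)\ge V(\xi_0\pm\varepsilon,0)+c_0\tau\varepsilon .$$

The concavity of $V(\cdot,\tau)$ now implies

$$V(\xi_0,0)\ge\tfrac12\big(V(\xi_0+\varepsilon,0)+V(\xi_0-\varepsilon,0)\big)+c_0\tau\varepsilon .$$

This inequality does not involve $L$, and it holds for all small $\varepsilon$. It contradicts the differentiability of $V(\cdot,0)$ at $\xi_0$. □

*Proof of Theorem 1* Statement (I) excludes (II). Suppose (II) is false, and fix a tree $Z$. For a finite set $F_0\ni Z$ and $\varepsilon>0$, we apply Lemma 6 with $D=\{\delta_Z\}$ and $\psi=0$, obtaining $q$, $N$ and $\rho$.

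By Lemma 7, $G$ is concave. Applying (9) to both $d$ and $-d$, we see that its directional derivative at $q$ equals $\langle d,N\rangle$. Thus, for $A\in F_0$,

$$R(A)=G(\delta_A)\le G(q)+\langle\delta_A-q,N\rangle\le R(Z)+\rho(A)-\rho(Z)+4\varepsilon .$$

Let $\rho_Z$ be a cluster point of the net of these Markov risk measures as $F_0$ increases and $\varepsilon\downarrow0$. With $\beta_Z=R(Z)-\rho_Z(Z)$ we obtain

$$R\le\rho_Z+\beta_Z,\quad\text{with equality at }Z.\tag{16}$$

Hence $R=\min_Z(\rho_Z+\beta_Z)$, and (I) follows from Proposition 1. □

We record two facts for later use. Evaluating (16) at zero gives $\beta_Z\ge0$. Also, by construction, $\rho_Z$ has the following approximation property.

(P) For every finite $F_0$ and every $\eta>0$ there is a marginal criterion $N$, at some $q$ with $\operatorname{supp}q\supset F_0$, such that $|N-\rho_Z|\le\eta$ on $F_0$.

## 8 Discounted problem

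In a general terminating model a state may be reached at different times. A policy with $k$ memory states then has no free clock, and a deterministic Markov policy in the sense of Sect. 2 is stationary.

**Theorem 2** *Fix $\alpha\in(0,1)$. For a criterion $R$ the following conditions are equivalent:*

(i) *There is $k$ such that, in every terminating model with discount factor $\alpha$, the infimum of $R(Z^\Pi)$ over policies with $k$ memory states is at most $v^*$;*

(ii) *In every such model a deterministic stationary policy is optimal;*

(iii) *$R$ is a coherent Markov risk measure.*

*Proof* Under (iii), the proof of Proposition 1 applies with $\alpha\sigma$ in place of $\sigma$ in (4), by positive homogeneity. This gives (ii), which implies (i).

Assume (i). After its costs are rescaled, an undiscounted model with $T$ stages becomes a discounted one. Thus (II) is false, and (16) and (P) hold.

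*Step 1: each $\rho=\rho_Z$ is coherent.* Otherwise, for some $A$ the nondecreasing function $\theta\mapsto\rho(\theta A)/\theta$ is not constant on $(0,\infty)$. Shifting $A$ by a constant, we may assume that $\varphi(\theta)=\rho(\theta A)$ takes both negative and positive values there. This convex function has a least minimizer $\theta^*>0$ on $[0,\infty)$.

Let $n=k+1$. For $\varepsilon>0$ and $h=1,\dots,n$, let $\theta_h$ be the unique minimizer of $\varphi(\alpha^h\theta)+\alpha^h\varepsilon\theta^2$ over $\theta\ge0$. As $\varepsilon\downarrow0$ we have $\theta_h\to\alpha^{-h}\theta^*$, so we can fix $\varepsilon$ for which the $\theta_h$ are distinct. Put $X_h=\theta_hA+\varepsilon\theta_h^2$. For a probability vector $\lambda$,

$$\rho\Big(\alpha^h\sum_j\lambda_jX_j\Big)=\varphi\Big(\alpha^h\sum_j\lambda_j\theta_j\Big)+\alpha^h\varepsilon\sum_j\lambda_j\theta_j^2\ge\rho(\alpha^hX_h),$$

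with equality only if $\lambda_h=1$. By compactness there is $\gamma>0$ such that

$$\sum_h\big(\rho(\alpha^h\bar X_h)-\rho(\alpha^hX_h)\big)\ge\gamma\tag{17}$$

for all stochastic matrices with trace at most $k$, in the notation of Lemma 2.

Take $0<\eta<\gamma/(4n)$. Let $F_0$ contain the trees $\alpha^hX_h$ and an $\eta$-net of each set $\alpha^h\operatorname{conv}\{X_1,\dots,X_n\}$. Let $q$ and $N$ be given by (P), and let $a$ be the minimizer in Lemma 4(i). For small $\tau>0$ and each $h$, we split off from $W(q,a)$ a branch of probability $\tau$ carrying $\alpha^hX_h+a(\alpha^hX_h)$. We apply the discounted version of Lemma 2 to this tree.

By (i), some policy with $k$ memory states has risk at most $G(q)+\tau^2$. Choose $B'_h\in F_0$ within $\eta$ of the corresponding $\alpha^h\bar X_h$, and put $d=\sum_h(\delta_{B'_h}-\delta_{\alpha^hX_h})$. From (8) and (17) we obtain

$$G(q+\tau d)\le G(q)+\eta n\tau+\tau^2,\qquad\langle d,N\rangle\ge\gamma-3\eta n>\eta n .$$

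Only finitely many $d$ can occur, so one of them occurs for a sequence $\tau\downarrow0$. This contradicts (9).

*Step 2: the minimum is itself Markov.* For $\theta\ge1$, convexity and (16) give

$$R(A)\le R(\theta A)/\theta\le\rho_Z(A)+\beta_Z/\theta .$$

Hence $R\le\rho_Z$, and so $\beta_Z=0$. It follows that $R=\min_Z\rho_Z$ is coherent.

Let $C$ be a context, $A$ a tree, and $s=R(A)$. With $Z=C[A]$ we have

$$R(C[A])=\rho_Z(C[\rho_Z(A)])\ge R(C[s]).$$

For the opposite inequality, let $C_0$ be the context $C$ with all leaves set to zero. Since $\rho_A(A-s)=0$, we get $R(C_0[A-s])\le\rho_A(C_0[A-s])=0$. Subadditivity, applied to $C[A]=C[s\mathbf 1]+C_0[A-s]$, yields $R(C[A])\le R(C[s])$. This proves (1). □

Under (iii), $R$ applied to discounted costs is the discounted measure of risk of [14, Sect. 6]. Theorem 2 is therefore a converse of [14, Theorem 4]. Within (A1)–(A4), time consistency, independence of the past, and positive homogeneity all follow from the single requirement that a bounded memory be sufficient. It is enough to impose this requirement on terminating models.

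## 9 Averages of Markov risk measures and law invariant criteria

We conclude by locating two common families within the dichotomy. The first arises when expected cost is traded off against a nested risk, or when several nested measures are combined.

**Corollary 2** *Let $R=\sum_{i=1}^m\lambda_i\rho_i$, where $m\ge2$, the $\rho_i$ are distinct Markov risk measures, $\lambda_i>0$, and $\sum\lambda_i=1$. Then* (II) *holds.*

*Proof* Suppose (I) holds. By (2), $R$ is additive under concatenation. Applying (16) to $L$-fold concatenations and letting $L\to\infty$, we get $R\le\rho_Z$, and so $\beta_Z=0$ for all $Z$.

Choose $A$ such that the numbers $a_i=\rho_i(A)$ are not all equal, and shift it so that $R(A)=0$. Then $\rho_A(A)=0$. Let $B$ have root label $\ell$ and two equally likely subtrees: the $L$-fold concatenation of $A$, and $0$. We have

$$\sum_i\lambda_i\kappa^\ell_{\rho_i}(La_i/2)=R(B)\le\rho_A(B)=0 .$$

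As $L$ and $\ell$ are arbitrary, $\kappa^\ell_{\rho_i}\equiv0$ for all $\ell$ whenever $a_i\ne0$. By Lemma 1(iii), $\rho_i=\mathbb E$ for these indices. There are at least two of them, a contradiction. □

For the second family, let $\operatorname{Ent}_\gamma(A)=\gamma^{-1}\log\mathbb E(e^{\gamma A})$, extended by continuity to $\gamma=0,\pm\infty$. The Entropic Value at Risk [1] is

$$\operatorname{EVaR}_r=\inf_{0<\gamma<\infty}\big(\operatorname{Ent}_\gamma+r/\gamma\big),\quad 0\le r<\infty,\qquad\operatorname{EVaR}_\infty=\operatorname{Ent}_\infty .$$

We use the following theorem of Mu, Pomatto, Strack and Tamuz [12, Theorem 1]. Suppose a law invariant functional on bounded random variables preserves constants, is monotone in first order stochastic dominance, and is additive for independent variables. Then it equals $\int\operatorname{Ent}_\gamma\,\nu(d\gamma)$ for a probability measure $\nu$ on $[-\infty,\infty]$.

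**Corollary 3** *Let $R$ be a coherent criterion depending only on the distribution of the total cost. Then* (I) *holds if $R=\operatorname{EVaR}_r$ for some $r\in[0,\infty]$, and* (II) *holds otherwise.*

*Proof* The first assertion is known [8] and follows from Proposition 1. Conversely, suppose (I) holds, and let $\rho=\rho_Z$. Moving mass between trees with the same cost distribution does not change $G$. By (9) and (P), $\rho$ is law invariant. We show that it is entropic, which is a version for finite trees of the theorem of [9].

By (2), $\rho$ is additive for independent variables. It extends to bounded variables by uniform approximation, so $\rho=\int\operatorname{Ent}_\gamma\,\nu(d\gamma)$.

By pooling, the law $\frac12\delta_L+\frac14\delta_1+\frac14\delta_{-1}$ has risk at least that of $\frac12\delta_L+\frac12\delta_0$. The difference of their values of $\operatorname{Ent}_\gamma$ is bounded by 1. As $L\to\infty$, it tends to zero for $\gamma\ge0$ and to a negative number for $\gamma<0$. Hence $\nu$ is concentrated on $[0,\infty]$.

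Take a nonconstant $A$ with $\rho(A)=0$, and let $B$ have equally likely subtrees $A$ and $0$. By (1), $\rho(B)=0$. For $\gamma\ge0$ we have $\operatorname{Ent}_\gamma(B)\ge\frac12\operatorname{Ent}_\gamma(A)$, with strict inequality if $\gamma>0$ and $\operatorname{Ent}_\gamma(A)\ne0$. Integration shows that $\operatorname{Ent}_\gamma(A)=0$ for $\nu$-almost all $\gamma>0$. Since $\rho(A)=0$, the same holds at $\gamma=0$ if $\nu(\{0\})>0$. As $\operatorname{Ent}_\gamma(A)$ is strictly increasing in $\gamma$, the measure $\nu$ is a point mass.

Put $r=\sup_A(R(A)-\operatorname{Ent}_1(A))$. By homogeneity, $\sup_A(R(A)-\operatorname{Ent}_\gamma(A))=r/\gamma$ for $0<\gamma<\infty$. Thus $R\le\operatorname{EVaR}_r$. If $\rho_Z=\operatorname{Ent}_\gamma$ with $\gamma\in(0,\infty]$, then (16) gives $R(Z)\ge\operatorname{EVaR}_r(Z)$. If $\rho_Z=\mathbb E$ for some $Z$, then (16), homogeneity, and Lemma 1(ii) give $R=\mathbb E=\operatorname{EVaR}_0$. □

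## References

1. Ahmadi-Javid, A.: Entropic value-at-risk: a new coherent risk measure. J. Optim. Theory Appl. **155**, 1105–1123 (2012)
2. Artzner, P., Delbaen, F., Eber, J.-M., Heath, D.: Coherent measures of risk. Math. Finance **9**, 203–228 (1999)
3. Bäuerle, N., Ott, J.: Markov decision processes with Average-Value-at-Risk criteria. Math. Methods Oper. Res. **74**, 361–379 (2011)
4. Benyamine, A., Grand-Clément, J., Petrik, M., Jordan, M.I., Durmus, A.: Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381 (2026)
5. Fan, J., Ruszczyński, A.: Process-based risk measures and risk-averse control of discrete-time systems. Math. Program. **191**, 113–140 (2022)
6. Föllmer, H., Schied, A.: Stochastic Finance: An Introduction in Discrete Time, 4th edn. de Gruyter, Berlin (2016)
7. Grand-Clément, J., Si, N., Wang, S.: Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435 (2024)
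8. Hau, J.L., Petrik, M., Ghavamzadeh, M.: Entropic risk optimization in discounted MDPs. In: Proceedings of the 26th International Conference on Artificial Intelligence and Statistics (2023)
9. Kupper, M., Schachermayer, W.: Representation results for law invariant time consistent functions. Math. Financ. Econ. **2**, 189–210 (2009)
10. Machina, M.J.: "Expected utility" analysis without the independence axiom. Econometrica **50**, 277–323 (1982)
11. Marthe, A., Garivier, A., Vernade, C.: Beyond average return in Markov decision processes. In: Advances in Neural Information Processing Systems 36 (2023)
12. Mu, X., Pomatto, L., Strack, P., Tamuz, O.: Monotone additive statistics. Econometrica **92**, 995–1031 (2024)
13. Ohlmann, P.: Characterizing positionality in games of infinite duration over infinite graphs. TheoretiCS **2** (2023)
14. Ruszczyński, A.: Risk-averse dynamic programming for Markov decision processes. Math. Program. Ser. B **125**, 235–261 (2010)
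15. Wiesemann, W., Kuhn, D., Rustem, B.: Robust Markov decision processes. Math. Oper. Res. **38**, 153–183 (2013)
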